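# Signaling Resource Assignments: Sharp Thresholds for the Control Overhead of Allocating Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that assigns $m$ channels to $n\le m$ terminals must also tell the terminals what they receive. Listing the assignment takes up to about $\log m$ bits per channel. We study how far this overhead can be reduced when terminals value bundles of channels and each terminal may use its own valuation to decode a common broadcast. The overhead has a sharp threshold, located at the integrality ratio of the configuration linear program: $1-1/e$ for fractionally subadditive valuations, $1/2$ for subadditive valuations, and $0$ for general monotone valuations. Every fixed fraction of the optimal welfare below the threshold can be achieved with $O(\log\log m)$ bits per channel. Every fixed fraction above it requires $\Omega(\log m/\log\log m)$ bits per channel in the worst case, even with randomization. The lower bound needs only bundles of size $O(\log\log m)$. We match it, for every fixed fraction below one, whenever terminals use at most $(\log m)^{1/4}$ channels each. The results are asymptotic and concern message length. We do not bound running times.

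*Keywords:* frequency allocation; signaling overhead; coordination complexity; combinatorial auctions; online algorithms

## 1. Introduction

In a centrally scheduled wireless cell, a new assignment is useful only after the terminals have learned it, and the control message competes with the payload for bandwidth (Gross et al. 2006). Berger et al. (2015) model this restriction by allowing a matching between $n$ terminals and $n$ channels to change in at most $k$ edges per phase. They show that the best deterministic competitive ratio lies between $\lfloor k/2\rfloor/n$ and $(k-1)/n$. If changes are listed explicitly, a constant ratio thus costs $\Theta(\log n)$ bits per channel.

The scarce resource behind this model is the number of control bits, and a list of changes is only one way to spend them. A terminal measures its own channels, so it already knows which assignments would suit it. We therefore place the budget directly on the message length and allow arbitrary encodings.

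We also let terminals receive several channels. The value of such a bundle need not be additive. A saturating data rate makes channels substitutes, whereas a minimum rate makes them complements. The question is how much welfare a given number of control bits can guarantee.

### 1.1. Related Work

The closest work is that of Cummings et al. (2016), who introduced the broadcast model used here under the name *coordination complexity*. They prove that a constant approximation for bipartite matching requires $\Omega(m)$ bits, by hiding one useful option among useless ones. They also coordinate separable convex programs by sending regularized dual prices, with logarithmically many bits per constraint. When every good has unit supply, this is no shorter than the assignment itself. Deng et al. (2002) study a related model for exchange markets.

Without a fully informed coordinator, finding an efficient allocation can require exponential communication (Nisan 2002, Nisan and Segal 2006). This includes beating the ratios $1-1/e$ for fractionally subadditive and $1/2$ for subadditive valuations (Dobzinski et al. 2010). Such bounds do not transfer to our setting, where $O(m\log m)$ bits always suffice. Moreover, the standard hard instances for these ratios take the efficient allocation from a public list of $2^{O(m)}$ partitions, so a coordinator can name it with $O(m)$ bits.

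Our proofs borrow several ideas. Entropy regularization with coarse prices appears for matchings in Agrawal et al. (2018). Our set systems are of the kind used by Feige (1998) and Nisan (2002). The linear program in §5 is a local version of the package assignment model of Bikhchandani and Ostroy (2002). We round it with the nibble method (Rödl 1985, Kahn 1996), after averaging over random subinstances as in Alon et al. (2012).

### 1.2. Our Contribution and Organization

The terms in the following theorem are defined in §2.

**Theorem 1.** *Let $\alpha=1$, $1-1/e$, $1/2$, and $0$ for gross substitutes, XOS, subadditive, and monotone valuations, respectively. Fix one of these classes and a ratio $\rho\in(0,1)$. In the worst case over $n\le m$ terminals, the number of bits needed to achieve ratio $\rho$ is*

*(a) $O(m\log\log m)$ if $\rho<\alpha$;*

*(b) $\Omega(m\log m/\log\log m)$ if $\rho>\alpha$;*

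*(c) $\Theta(m\log m/\log\log m)$ if $\rho>\alpha$ and the class is restricted to demand $s$, where $C\log\log m\le s\le(\log m)^{1/4}$ and $C$ depends only on $\rho$ and the class.*

*The upper bounds are deterministic. The lower bounds hold for randomized schemes.*

Thus the overhead per channel jumps exponentially at $\alpha$. Coarse prices on single channels, followed by a short tie-breaking message, come arbitrarily close to $\alpha$. To do better by a constant, any encoding must be nearly as long as the explicit assignment.

We prove (a) in §3, for every class that is closed under restriction. We prove (b) in §4, together with the same bound for submodular valuations and $\rho>1-e^{-2}$. In §5 we give the scheme for (c). For valuations of constant demand, it achieves any fixed ratio below one with $O(m\log\log m)$ bits. In §6 we return to the online problem with several phases.

## 2. The Model

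There are $m$ channels and $n\le m$ terminals. Terminal $i$ has a monotone valuation $v_i\colon2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. An *assignment* consists of disjoint bundles $T_1,\dots,T_n$, and its *welfare* is $\sum_iv_i(T_i)$. The maximum welfare is $\mathrm{OPT}$. Throughout, $m$ is sufficiently large and $\log$ has base two.

### 2.1. Signaling Schemes

The base station knows all valuations and broadcasts one message. Terminal $i$ computes $T_i$ from $i$, $v_i$, and the message. The resulting bundles must be disjoint. Terminals follow the scheme, and $n$ and $m$ are public. A scheme has *ratio* $\rho$ if its welfare is at least $\rho\cdot\mathrm{OPT}$ on every instance. A randomized scheme may use shared and private random bits, and we then consider its expected welfare. Message length is measured in the worst case.

### 2.2. Valuations and the Configuration Program

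A valuation is *XOS* (fractionally subadditive) if it is a maximum of nonnegative additive functions. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Gross substitutes valuations are submodular, submodular valuations are XOS, and XOS valuations are subadditive. A valuation has *demand* $s$ if $v(T)=\max\{v(S):S\subseteq T,\ |S|\le s\}$ for all $T$. All these classes are *closed under restriction*, that is, under replacing $v$ by $v(\cdot\cap W)$.

The *configuration program* chooses for each terminal a distribution $x_i$ on bundles:
$$\mathrm{LP}=\max\Big\{\sum_i\mathbb E_{S\sim x_i}v_i(S)\ :\ \sum_i\Pr_{S\sim x_i}[j\in S]\le1\ \text{ for all }j\in[m]\Big\}.$$
Clearly $\mathrm{LP}\ge\mathrm{OPT}$. We use the following known bounds. For gross substitutes, $\mathrm{OPT}=\mathrm{LP}$ (Kelso and Crawford 1982, Bikhchandani and Mamer 1997). For XOS valuations $\mathrm{OPT}\ge(1-1/e)\mathrm{LP}$, and for subadditive valuations $\mathrm{OPT}\ge\mathrm{LP}/2$ (Feige 2009).

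### 2.3. Coding Conventions

One bit announces whether $\mathrm{OPT}=0$, so we assume $\mathrm{OPT}>0$.

(C1) An integer $z\ge0$ has a self-delimiting code of length $O(\log(z+2))$. By concavity, at most $m$ such integers with sum at most $Mm$ cost $O(m\log(M+2))$ bits.

(C2) Let $u$ be an integer power of two with $v_i([m])<Nu$ for all $i$, where $N\ge 4$ is public. The station marks the terminals with $v_i([m])\ge u$ and sends $\log u$ modulo $\lceil\log N\rceil+1$. A marked terminal recovers $u$ from its own value. Hence, after $O(m+\log\log N)$ bits, every terminal knows the function $\lfloor v_i/u\rfloor$.

(C3) Suppose that a random table is good for each of $M$ inputs with probability at least $\kappa$. By a union bound, some fixed list of $\lceil(1+\ln M)/\kappa\rceil$ tables contains a good table for every input. The list is part of the scheme, and the station sends an index. This is the argument of Newman (1991).

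## 3. Signaling Below the Threshold

Algorithm 1 adds entropy to the objective of the configuration program. The optimal distribution of a terminal is then determined by its valuation and the dual prices. After scaling, the average price is only logarithmic in $m$, so prices are cheap to send. Each terminal samples a few bundles, and the station assigns channels within these samples.

**Algorithm 1** (Signaling by Coarse Prices)

*Require:* Valuations $v_1,\dots,v_n$ and $\varepsilon\in(0,1/2)$.

*Ensure:* Every terminal knows its bundle.

1. Let $u$ be the largest power of two with $u\le\varepsilon\,\mathrm{LP}/(2m\ln(em))$. Use (C2) with $N=4m\ln(em)/\varepsilon$, so that terminal $i$ knows $a_i=\lfloor v_i/u\rfloor$.
2. Maximize $\sum_i(\mathbb E_{x_i}a_i+H(x_i))$ under the constraints of the configuration program, where $H$ is entropy in nats. Let $p\ge0$ be optimal multipliers of the channel constraints.
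3. Let $d=\lceil10\varepsilon^{-2}\ln m\rceil$. Round $p$ up to multiples of $1/d$ and send the result $\tilde p$.
4. Name a table from which terminal $i$ reads $d$ bundles. Let $W_i$ be their union.
5. Compute a best assignment with $T_i\subseteq W_i$ for all $i$. Send the sizes $|W_i|$ and the positions of the assigned channels in the concatenation of the sorted lists $W_1,\dots,W_n$.

**Theorem 2.** *Consider a class that is closed under restriction and satisfies $\mathrm{OPT}\ge\alpha\,\mathrm{LP}$ on all instances. With a suitable fixed list of tables, Algorithm 1 sends $O(m\log(\varepsilon^{-1}\log m))$ bits and achieves welfare at least $(1-3\varepsilon)\alpha\,\mathrm{LP}$.*

*Proof.* We have $N/2\le\mathrm{LP}/u<N$. For a feasible solution, let $x_{ij}=\Pr_{S\sim x_i}[j\in S]$. Subadditivity of entropy and concavity give
$$\sum_iH(x_i)\le\sum_j\sum_ix_{ij}\ln(e/x_{ij})\le m\ln(em).$$
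The solution $x$ of Step 2 therefore satisfies
$$V:=\sum_i\mathbb E_{x_i}a_i\ge\mathrm{LP}/u-n-m\ln(em)\ge(1-\varepsilon)\mathrm{LP}/u\ge N/4.$$

The program is strictly feasible. By Lagrangian duality, $x_i(S)=e^{a_i(S)-p(S)}/Z_i$ with a normalizing constant $Z_i$, and the optimal value is $\sum_jp_j+\sum_i\ln Z_i$. The empty bundle shows that $Z_i\ge1$. Hence $\sum_jp_j\le N+m\ln(em)\le2N$, and Step 3 costs $O(m\log(\varepsilon^{-1}\log m))$ bits by (C1).

Draw $d$ bundles from each $x_i$, all independently. Call the outcome *good* if every channel occurs at most $(1+\varepsilon)d$ times and the total $a$-value is at least $(1-\varepsilon)dV$. Each draw has value in $[0,N]$. By Chernoff bounds, the outcome is good with probability at least $1-me^{-\varepsilon^2d/3}-e^{-\varepsilon^2d/8}\ge1/2$.

Let $\tilde x_i(S)$ be proportional to $e^{a_i(S)-\tilde p(S)}$. Rounding prices up does not increase the normalizing constant, so $\tilde x_i(S)\ge e^{-|S|/d}x_i(S)$. The bundles of a good outcome have total size at most $2dm$. Thus draws from the $\tilde x_i$ are good with probability at least $e^{-2m}/2$.

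A random table stores $d$ independent draws from $\tilde x_i$ for every possible triple $(i,a_i,\tilde p)$. Fix one choice of $p$ for each profile $(a_1,\dots,a_n)$. There are at most $(N+1)^{m2^m}$ profiles. By (C3), a table with a good outcome can be named with $O(m+\log\log N)$ bits.

Give each sampled bundle weight $1/((1+\varepsilon)d)$, and put the remaining weight on the empty bundle. This is a feasible fractional solution for the valuations $v_i(\cdot\cap W_i)$. Its value is at least $uV(1-\varepsilon)/(1+\varepsilon)\ge(1-3\varepsilon)\mathrm{LP}$. These valuations belong to the class, so Step 5 achieves the claimed welfare. That step selects at most $m$ positions in a list of length at most $2dm$. Sending the sizes and the gaps between positions costs $O(m\log d)$ bits. □

## 4. Signaling Above the Threshold

**Theorem 3.** *Fix one of the following classes and a constant $\rho$: XOS valuations and $\rho>1-1/e$; subadditive valuations and $\rho>1/2$; monotone valuations and $\rho>0$; or submodular valuations and $\rho>1-e^{-2}$. For every integer $R$ with $2\le R\le\frac12\log m$, there is an $n\le m$ such that every randomized scheme with ratio $\rho$ sends $\Omega(mR/\log R)$ bits. For the first three classes, this holds already for valuations of demand $O(\log R)$.*

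Taking $R=\lfloor\frac12\log m\rfloor$ gives Theorem 1(b).

The idea is to give each terminal a list with one planted bundle and many decoys. The planted bundles partition the channels. A decoy is glued together from pieces of several planted bundles, following one of $R$ patterns. The pieces taken from any one planted bundle overlap, so decoys pack badly. We show that separating planted bundles from decoys costs $\Omega(n)$ bits for each pattern.

*Proof.* Fix an integer $q\ge2$ and $\varepsilon\in(0,1/10)$, to be chosen at the end. Implied constants may depend on both.

**Claim 1.** *For some $s=O(\log R)$ there are partitions $(P_{\ell,1},\dots,P_{\ell,q})$ of $[s]$, for $\ell\in[R]$, with two properties. Any two parts from different partitions intersect. Any $d$ parts from $d$ different partitions cover at most $(1-(1-1/q)^d+\varepsilon)s$ elements.*

Let $n=\lfloor m/s\rfloor$, so that $R\le\log n$. Arrange $sn$ channels in $s$ columns of size $n$. The other channels are worthless and will be ignored. A *word* is a bundle with exactly one channel in each column. The *environment* consists of the following independent objects:

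- a uniformly random ordered partition $X_1,\dots,X_n$ of the channels into words;
- uniformly random colorings $z_1,\dots,z_R\colon[n]\to[q]$.

We condition on all color classes having size at least $n/(2q)$. This event has probability $1-o(1)$, so the conditioning at most doubles any probability.

For $\mathbf k=(k_1,\dots,k_q)\in[n]^q$, let $H_\ell(\mathbf k)$ be the word that agrees with $X_{k_a}$ on the columns in $P_{\ell,a}$, for every $a$. Call $\mathbf k$ *$\ell$-colorful* if $z_\ell(k_a)=a$ for every $a$. A *decoy* is the word $H_\ell(\mathbf k)$ for a uniform $\ell$ and a uniform $\ell$-colorful $\mathbf k$. Let $\nu$ be its distribution given the environment. All parts $P_{\ell,a}$ are nonempty, so no decoy equals any $X_k$.

Put $\beta=n^{-1/12}$ and $\Delta=\lceil\beta^{-4}\rceil$. Let $\sigma$ be an independent uniform permutation of $[n]$. The list $L_i$ of terminal $i$ is the multiset consisting of the *planted word* $X_{\sigma(i)}$ and $\Delta-1$ independent decoys. A *rule* maps each list to one of its members.

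**Claim 2.** *Let $A$ be a fixed set of words. The probability that $A$ contains at least $2\varepsilon n$ of the words $X_k$ and satisfies $\nu(A)\le\beta^2$ is at most $2^{-\Omega(Rn)}$.*

**Claim 3.** *For fixed rules $D_1,\dots,D_n$, the probability that $D_i(L_i)$ is the planted word for at least $3\varepsilon n$ terminals is at most $2^{-\Omega(Rn)}$.*

We first derive the theorem from the claims. We use the following valuations.

| Class | $v_i(T)$ |
|---|---|
| XOS | $\max_{Y\in L_i}\lvert T\cap Y\rvert/s$ |
| monotone | $\mathbf 1[T\text{ contains a member of }L_i]$ |
| subadditive | $\frac12\mathbf 1[T\ne\emptyset]+\frac12\mathbf 1[T\text{ contains a member of }L_i]$ |
| submodular | $1-\prod_{Y\in L_i}(1-\lvert T\cap Y\rvert/s)$ |

The first three have demand $s$. The last is the probability that $T$ meets a random set formed by picking one channel from each member of $L_i$, and is therefore submodular. In all four cases the planted words show that $\mathrm{OPT}=n$.

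By averaging over the random bits, it suffices to bound the expected welfare of a deterministic scheme on this distribution. Each fixed message defines rules: terminal $i$ computes $T_i$ and selects the member of $L_i$ that has the largest intersection with $T_i$, breaking ties lexicographically. Suppose that messages have at most $cRn$ bits, for a small constant $c>0$. By Claim 3 and a union bound over all messages, with probability $1-o(1)$ fewer than $3\varepsilon n$ terminals select their planted word. Assume that this happens.

*XOS valuations.* A decoy meets exactly $q$ of the words $X_k$. If it meets $X_k$, it does so in the columns $P_{\ell,z_\ell(k)}$ for some $\ell$. Thus two such pieces of $X_k$ are equal or come from different partitions. Let $d_k$ be the number of selected decoys that meet $X_k$, so that $\sum_kd_k\le qn$. By Claim 1 and concavity, the selected decoys cover at most $(1-(1-1/q)^q+\varepsilon)sn$ channels. Write $\xi_i=\max_{Y\in L_i}|T_i\cap Y|/s$. Since the $T_i$ are disjoint,
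$$\sum_i\xi_i\le\big(1-(1-1/q)^q+4\varepsilon\big)n.\tag{1}$$

*Monotone and subadditive valuations.* Two decoys that meet the same $X_k$ intersect. Hence at most $n/q+3\varepsilon n$ terminals receive a whole member of their list. The welfare is at most $(1/q+3\varepsilon)n$ and $\frac12(1+1/q+3\varepsilon)n$, respectively.

*Submodular valuations.* A given channel lies in a decoy with probability at most $2q/n$. So the members of $L_i$ are pairwise disjoint with probability $1-O(\Delta^2s/n)=1-o(1)$. For such a terminal let $y_i=|T_i|/s$. Using $1-z\ge e^{-z/(1-z)}$ and $e^{-z}\ge(2-z)/e$, we obtain for $\xi_i<1$
$$1-v_i(T_i)\ge(1-\xi_i)\exp\Big(-\frac{y_i-\xi_i}{1-\xi_i}\Big)\ge\frac{2-\xi_i-y_i}{e}.$$
The outer inequality also holds for $\xi_i=1$, because then $y_i\ge1$. By (1) and $\sum_iy_i\le n$, the expected welfare is at most $\big(1-((1-1/q)^q-4\varepsilon)/e+o(1)\big)n$.

In each case the expected welfare is below $\rho n$ when $q$ is large and $\varepsilon$ is small. So more than $cRn=\Omega(mR/\log R)$ bits are needed. It remains to prove the claims.

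*Proof of Claim 1.* In each partition, assign the elements to parts uniformly and independently. The first property fails with probability at most $(qR)^2(1-q^{-2})^s$. The second is trivial for $d>d_0:=\lceil q\ln(1/\varepsilon)\rceil$. By Hoeffding's inequality, it fails with probability at most $d_0(qR)^{d_0}e^{-2\varepsilon^2s}$. The sum is below one for a suitable $s=O(\log R)$.

*Proof of Claim 2.* We may ignore the conditioning on the color classes. Call $\mathbf k$ *$\ell$-accepted* if $H_\ell(\mathbf k)\in A$. Let $I=\{k:X_k\in A\}$ and $h=\lceil\varepsilon n\rceil$. We first show that, except with probability $2^{-\Omega(n\log n)}$,

(∗) for every $\ell$ and every $J\subseteq I$ with $|J|=h$, at least $\beta n^q$ tuples in $J^q$ are $\ell$-accepted.

Fix $\ell$ and a set $J\subseteq[n]$ of size $h$. Consider the restrictions of the words $X_k$, $k\in J$, to the column sets $P_{\ell,a}$. For $a=1$, condition on each of these restrictions. For $a\ge2$, condition only on their unordered set. The $(h!)^{q-1}$ ways of assembling the restrictions into words are equally likely.

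The conditioning determines the number $N_k$ of accepted tuples in $J^q$ with first entry $k$. At most $\prod_{k\in J}N_k$ ways of assembling give $J\subseteq I$. If $\sum_kN_k<\beta n^q$, the conditional probability of $J\subseteq I$ is therefore at most
$$\frac{(\beta n^q/h)^h}{(h!)^{q-1}}\le\big(\beta(e/\varepsilon)^q\big)^h=2^{-\Omega(n\log n)}.$$
A union bound over at most $R2^n$ pairs $(\ell,J)$ proves (∗).

Now fix $X_1,\dots,X_n$ satisfying (∗) and $|I|\ge2\varepsilon n$, and fix $\ell$. A *pack* is a set of $h'=\lfloor\varepsilon n/(2q)\rfloor$ accepted tuples in $I^q$ whose $qh'$ entries are all distinct. We build packs greedily, never reusing a tuple. An unfinished pack leaves at least $h$ indices of $I$ untouched, and by (∗) these span at least $\beta n^q$ accepted tuples. At most $q^2n^{q-1}\le\beta n^q/2$ tuples have a repeated entry. So we can continue until $\beta n^q/2$ tuples have been used. The completed packs then contain at least $\beta n^q/3$ tuples.

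Next reveal $z_\ell$. The number of colorful tuples in a pack is binomial with mean $h'q^{-q}$. Call the pack *poor* if this number is below half its mean, which has probability $e^{-\Omega(n)}$. By Markov's inequality, at least half of the packs are poor with probability $e^{-\Omega(n)}$. The colorings are independent, so this happens for all $\ell$ with probability $2^{-\Omega(Rn)}$.

Otherwise, some $\ell$ has at least $\beta n^qq^{-q}/12$ tuples that are accepted and colorful. Each of these pairs $(\ell,\mathbf k)$ is drawn with probability at least $1/(Rn^q)$. Hence $\nu(A)\ge\beta q^{-q}/(12R)>\beta^2$.

*Proof of Claim 3.* Fix an environment, and let $M$ be a multiset of $\Delta-1$ independent decoys. For a word $Y$, let $\phi_i(Y)$ be the probability that $Y\notin M$ and $D_i$ selects $Y$ from $M\cup\{Y\}$. If $Y$ is itself an independent decoy, then the $\Delta$ members are exchangeable. Hence $\mathbb E_{Y\sim\nu}\phi_i(Y)\le1/\Delta$.

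Take $\lceil(s+2)\beta^{-2}\ln n\rceil$ independent copies of $M$, and let $\hat\phi_i(Y)$ be the corresponding empirical frequency. There are $n^{s+1}$ pairs $(i,Y)$. By Hoeffding's inequality, some sample satisfies $|\hat\phi_i(Y)-\phi_i(Y)|\le\beta$ for all of them. Fix such a sample and let $A_i=\{Y:\hat\phi_i(Y)\ge2\beta\}$. Then $\nu(A_i)\le1/(\beta\Delta)\le\beta^3$, and $\phi_i<3\beta$ outside $A_i$.

Start with $A=\emptyset$. While some $A_i\setminus A$ contains more than $\beta n$ of the words $X_k$, add $A_i$ to $A$. There are at most $1/\beta$ additions, so $\nu(A)\le\beta^2$.

Given the rules, $A$ is determined by the sample and at most $1/\beta$ indices. These take $n^{1/2}(\log n)^{O(1)}$ bits to write down. Thus $A$ belongs to a family of $2^{o(n)}$ sets that does not depend on the environment. By Claim 2 and a union bound, $A$ contains fewer than $2\varepsilon n$ of the $X_k$, except with probability $2^{-\Omega(Rn)}$.

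Fix an environment where this holds. If $3\varepsilon n$ terminals select their planted word, then at least $\varepsilon n$ select a planted word outside $A$. If the values $\sigma(i)$ were independent and uniform, the terminals would do so independently, each with probability at most $\beta+3\beta$. Conditioning on $\sigma$ being a permutation multiplies probabilities by at most $n^n/n!\le e^n$. The remaining probability is thus at most $(2e)^n(4\beta)^{\varepsilon n}=2^{-\Omega(n\log n)}$. □

## 5. Near-Optimal Assignments for Bounded Demand

We now show that the denominator $\log\log m$ in Theorem 1(b) cannot be removed when bundles are small. Write $\lambda=\log\log m$.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. For monotone valuations of demand $s\le(\log m)^{1/4}$, there is a deterministic scheme with ratio $1-\varepsilon$ that sends $O\big(m\min\{s2^s\lambda,\ (\log m)/\lambda\}\big)$ bits.*

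Together with Theorem 3, this gives Theorem 1(c). Theorem 3 also shows that the first term must depend exponentially on $s$.

### 5.1. A Rounding Lemma

Consider disjoint sets of size at most $r$, called *clusters*, where $r\ge2$. An *edge* $e$ is a nonempty set of at most $r$ of their elements and has a weight $w_e\ge0$. Parallel edges are allowed. The *pieces* of $e$ are its nonempty intersections with the clusters. A *fractional packing* consists of numbers $y_e\ge0$ and, for each cluster, a distribution on its partitions, such that
$$\sum_{e:\ P\text{ is a piece of }e}y_e\le\Pr[P\text{ is a part}]\tag{2}$$
for every nonempty subset $P$ of a cluster.

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1/2)$ and $\log(1/\delta)\ge Cr(r+\log(1/\gamma))$. Suppose that, in a fractional packing, the edges meeting any two given distinct clusters have total $y$-value at most $\delta$. Then some pairwise disjoint edges have weight at least $(1-\gamma)\sum_ew_ey_e$.*

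*Proof.* We prove the bound with $1-5\gamma$, which suffices after rescaling $\gamma$. We use the following *trimming* twice. Given numbers $y'_e$ on the edges of a hypergraph, let $L_v=\sum_{e\ni v}y'_e$ be the load of $v$. Dividing $y'_e$ by $\max\{1,\max_{v\in e}L_v\}$ gives a fractional matching $y''$ with
$$y''_e\ge y'_e\Big(1-\sum_{v\in e}(L_v-1)^+\Big).$$

*Step 1: Partitioning the clusters.* Each cluster independently chooses a partition. With probability $1-\gamma$ it uses the given distribution. Otherwise it makes a uniformly random nonempty subset one part and the rest, if any, another. A subset $P$ then becomes a part with probability $q_P\ge\gamma2^{-r}$, and $q_P$ is at least $1-\gamma$ times the left side of (2).

An edge is *alive* if all its pieces are parts. For alive edges let $y'_e=(1-\gamma)y_e/\prod_Pq_P$, with the product over the pieces of $e$. For the other edges let $y'_e=0$. Then $\mathbb Ey'_e=(1-\gamma)y_e$ and $y'_e\le\kappa y_e$, where $\kappa=(2^r/\gamma)^r$. We regard the parts as the vertices of a hypergraph.

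Condition on $e$ being alive, and consider the load of a piece $P$ of $e$. Edges that also meet another cluster met by $e$ contribute at most $\kappa r\delta$. The remaining contribution has mean at most one. Two of its terms are independent unless their edges meet a second common cluster, so its variance is at most $\kappa^2r\delta$. Trimming therefore gives
$$\mathbb Ey''_e\ge(1-\gamma)\big(1-O(\kappa r^2\sqrt\delta)\big)y_e\ge(1-2\gamma)y_e.$$

Fix an outcome of at least the expected weight. It is a fractional matching of *codegree* at most $\kappa\delta$, meaning that the edges through any two vertices have at most this total value. Split edges into parallel copies of small value and pad each copy with new vertices. The hypergraph becomes $r$-uniform, with the same codegree bound.

*Step 2: The nibble.* Let $\psi(\eta)$ be the largest number in $[0,1]$ with the following property. For every weighted $r$-uniform hypergraph and every fractional matching $y$ of codegree at most $\eta$, some matching has weight at least $\psi(\eta)\sum_ew_ey_e$.

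Take such a $y$ with $\eta\le1/r$, and let $\theta=\gamma/r$. Add dummy singleton edges to make all loads one. Select each edge $e$ independently with probability $1-\exp(-\theta y_e)$. An edge $e$ is selected and meets no other selected edge with probability at least $\theta y_e\exp(-\theta r)$. We put the nondummy edges of this kind into the matching.

A vertex set $U$ *survives* if no selected edge meets it. We have
$$\exp(-\theta|U|)\le\Pr[U\text{ survives}]\le\exp\Big(-\theta|U|+\theta\binom{|U|}2\eta\Big).\tag{3}$$
Give each surviving nondummy edge $f$ the value $y'_f=y_f\exp(\theta(r-1))$, and give all other edges the value zero.

Condition on the survival of $e$, and let $v\in e$. Edges through $v$ and a second vertex of $e$ contribute $O(r\eta)$ to the new load of $v$. Let $L$ be the contribution of the other nondummy edges through $v$, and let $\mu\le1$ be their total $y$-value. Each has $r-1$ vertices outside $e$ and survives with conditional probability at least $\exp(-\theta(r-1))$. So $\mathbb EL\ge\mu$.

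In $\mathbb EL^2$, pairs of edges that share a second vertex contribute $O(r\eta)$. By (3), the other pairs contribute at most $\mu^2(1+O(r\eta))$. Hence $\mathbb E(L-\mu)^2=O(r\eta)$. After trimming, the surviving edges carry a fractional matching $y''$ of codegree at most $\eta\exp(\theta r)$, with $\mathbb Ey''_e\ge y_e\exp(-\theta)-O(r^2\sqrt\eta)\,y_e$. Therefore
$$\psi(\eta)\ge\theta\exp(-\gamma)+\exp(-\theta)\,\psi\big(\eta\exp(\theta r)\big)-O(r^2\sqrt\eta).$$

Apply this inequality $T=\lceil\theta^{-1}\ln(1/\gamma)\rceil$ times, starting from $\eta=\kappa\delta$. The codegree stays below $3\gamma^{-r}\kappa\delta$. For large $C$ this is less than $1/r$, and we obtain
$$\psi(\kappa\delta)\ge(1-\gamma)^2-O\big(Tr^2\sqrt{\gamma^{-r}\kappa\delta}\big)\ge1-3\gamma.\qquad\square$$

### 5.2. The Scheme

The scheme shrinks each terminal's family of candidate bundles over $s$ rounds. In every round, a terminal learns either its bundle or a one-to-one relation between two parts of it. Once more than $t$ channels are tied together by such relations, naming one of them reveals all of them. We set $t=s$ if $s2^s\lambda\le(\log m)/\lambda$, and $t=\lfloor\lambda/2\rfloor$ otherwise.

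Take an optimal assignment $(T^*_i)$ with $s_i=|T_i^*|\le s$. Let $u$ be the largest power of two with $u\le\varepsilon\,\mathrm{OPT}/(2m)$, and let $b_i=\lfloor v_i(T_i^*)/u\rfloor$. Then $\sum_ib_i<4m/\varepsilon$. The station applies (C2) and sends all $s_i$ and $b_i$, which costs $O(m)$ bits.

Terminals with $b_i>0$ are initially *active*. An active terminal starts with the family $\mathcal F_i$ of all tuples $x=(x_0,\dots,x_{s_i})$ in which $x_0$ is terminal $i$ itself and the other entries are distinct channels of joint value at least $ub_i$. It also keeps a partition of the positions $0,\dots,s_i$ into *blocks*, initially singletons. The block of position $0$ is the *known block*. We maintain three invariants.

(I1) There are pairwise disjoint tuples, one in each active family.

(I2) If two tuples of $\mathcal F_i$ agree at a position, they agree on its whole block.

(I3) Every block other than the known block has at most $t$ positions.

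By (I2), all tuples of $\mathcal F_i$ agree on the known block. Let $G=\lceil4s\log m\rceil$.

**Algorithm 2** (One Round of Refinement)

*Require:* Families and blocks satisfying (I1)–(I3).

*Ensure:* The invariants hold, and every remaining terminal that had several blocks has fewer blocks.

1. Name a table that gives every tuple a score $g(x)\in\{0,\dots,G\}$ (Claim 5). For $x\in\mathcal F_i$ let $w(x)=sGb_i+g(x)$.
2. Choose disjoint tuples $X_i\in\mathcal F_i$, for a subset of the active terminals, of maximum total weight $V$. Announce that the other terminals are no longer active. The entries of $X_i$ form the cluster $C_i$.
3. Compute a coloring $\chi$ of the active terminals and prices $p$ on subsets of clusters (Claim 4). For a position $c$ outside the known block, the *label* of channel $X_{i,c}$ consists of $\chi(i)$, the position $c$, its block, and the numbers $\lfloor p(\{X_{i,c'}:c'\in P\})\rfloor$ for all subsets $P$ of that block. All other channels have a blank label.
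4. Send the labels twice, ordered by channel and ordered by $(i,c)$. Send all $h_i=g(X_i)$.
5. Call $x\in\mathcal F_i$ *compatible* if $x_c$ and $X_{i,c}$ have the same label at every position outside the known block. Terminal $i$ computes the set $\mathcal G_i$ of compatible tuples with score at least $h_i$.
6. Consider systems of partial injections $f_{cc'}$, one for each pair of positions in different blocks. A system *explains* $x$ if $x_{c'}=f_{cc'}(x_c)$ for some such pair. Terminal $i$ takes the lexicographically first system that leaves the fewest members of $\mathcal G_i$ unexplained. The station computes the same system.
7. If $X_i$ is unexplained, send its index among the unexplained members, set $\mathcal F_i=\{X_i\}$, and merge all blocks. Otherwise send a pair $(c,c')$ that explains $X_i$, keep only the tuples with $x_{c'}=f_{cc'}(x_c)$, and merge the two blocks.
8. If a block other than the known block now has more than $t$ positions, send the entry of $X_i$ at its first position. Keep only the tuples with this entry, and merge the block into the known block.

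*Proof of Theorem 4.* Call a compatible tuple *split* if no two of its entries from different blocks lie in the same cluster. Let $N_i$ be the number of split tuples in $\mathcal G_i$. The analysis of a round rests on three claims.

**Claim 4.** *There are a coloring $\chi$ with $2^{O(s^2+s\lambda)}$ colors, prices $p\ge0$, and numbers $\pi_i$ with the following properties.*

*(a) The parts of any partition of $C_i$ have total price at most $\pi_i$.*

*(b) If all entries of $x\in\mathcal F_i$ lie in clusters of one color, then the pieces of $x$ have total price at least $w(x)$.*

*(c) $\sum_i\pi_i\le V+m=O(m\log^2m)$.*

**Claim 5.** *The table in Step 1 can be named with $O(s\log m)$ bits in such a way that $\sum_i\log(N_i+2)=O(m(s+\lambda))$.*

**Claim 6.** *Step 6 leaves at most $N_i$ members of $\mathcal G_i$ unexplained, and the round preserves (I1)–(I3).*

Step 7 reduces the number of blocks whenever there are several. After $s$ rounds, every active terminal therefore has a single block. By (I1) and (I2), its family is a single tuple, and these tuples are disjoint.

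In Step 2, the selection from (I1) is feasible, and scores contribute at most $mG$ to $V$. So the sum of $b_i$ over the active terminals falls by at most $m/s$ per round. The final welfare is at least $u(\sum_ib_i-m)\ge\mathrm{OPT}-2um\ge(1-\varepsilon)\mathrm{OPT}$.

Every price in $C_i$ is at most $\pi_i$. By Claim 4(c) and concavity, the labels of one round take $O(m(s^2+s\lambda+2^t\lambda))$ bits, which is $O(m\log m)$ for both choices of $t$. By Claims 5 and 6, the first of these bounds covers all of Steps 1–7. Step 8 spends $\lceil\log m\rceil$ bits to move more than $t$ positions into a known block, and $\sum_is_i\le m$. The total length is thus
$$O\big(sm(s^2+s\lambda+2^t\lambda)+(m\log m)/t\big).$$
If $t=s$, Step 8 never applies, and the length is $O(ms2^s\lambda)$. If $t=\lfloor\lambda/2\rfloor$, the length is $O((m\log m)/\lambda)$, because $s\le(\log m)^{1/4}$. We now prove the claims.

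*Proof of Claim 4.* We have $V\le sG\sum_ib_i+mG=O(m\log^2m)$. Let $r=s+1$ and $\gamma=(\log m)^{-3}$. Take the largest $\delta$ allowed by Lemma 1, and let $K=\lceil r/\delta\rceil$. Then $\log K=O(s^2+s\lambda)$.

For a coloring $\chi$ with $K$ colors, consider as edges the tuples in the active families whose entries lie in clusters of one color. Let $V_\chi$ be the maximum weight of a fractional packing of these edges. Average the optimal packings over a uniformly random $\chi$. The average is again a fractional packing.

By (2), the edges meeting one cluster have total value at most $r$ in each packing. Two distinct clusters have the same color with probability $1/K$. In the average, the edges meeting both therefore have total value at most $r/K\le\delta$. Lemma 1 gives disjoint tuples of weight at least $(1-\gamma)\mathbb EV_\chi$. Each tuple contains its terminal, so they form a feasible choice in Step 2. Hence some $\chi$ has $V_\chi\le V/(1-\gamma)\le V+m$.

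For this $\chi$, take the dual of the linear program defining $V_\chi$. It has a variable $p(P)\ge0$ for each constraint (2) and a variable $\pi_i$ for each distribution. It minimizes $\sum_i\pi_i$ subject to (a) and (b). Strong duality gives (c).

*Proof of Claim 5.* Fix the families and blocks at the start of the round. Draw independent scores with $\Pr[g(x)\ge h]=2^{-h}$ for all integers $h\ge0$. There are at most $m^{3s}$ tuples, so all scores are at most $G$ with probability $1-o(1)$.

A *configuration* consists of disjoint tuples $X_i\in\mathcal F_i$ for a subset of the terminals, labels of total length $O(m\log m)$, and integers $h_i,\eta_i\in\{0,\dots,G\}$. There are $2^{O(m\log m)}$ configurations. Each determines the set $A_i$ of compatible split tuples in $\mathcal F_i$, without reference to the scores.

For a fixed configuration, let $M_i$ count the members of $A_i$ with score at least $h_i$. Let $Z_i=M_i2^{-\eta_i-1}$ if no member of $A_i$ has score above $h_i+\eta_i$, and let $Z_i=0$ otherwise. Given $M_i$, the first case has probability $(1-2^{-\eta_i-1})^{M_i}\le\exp(-M_i2^{-\eta_i-1})$. Thus $\mathbb E\exp(Z_i)\le2$. The $Z_i$ are independent, because tuples of different terminals differ at position $0$.

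By Markov's inequality and a union bound, the following holds with probability at least $1/2$: all scores are at most $G$, and $\sum_iZ_i=O(m\log m)$ for every configuration. There are $2^{m^{O(s)}}$ choices of families and blocks. By (C3), such a table can be named with $O(s\log m)$ bits.

Now consider the tuples and labels actually produced in Steps 2–4. Let $x\in\mathcal F_i$ be compatible and split. All its entries lie in clusters of color $\chi(i)$. Its piece in $C_i$ consists exactly of the known block. Each other piece occupies a set $P$ of positions within one block. By equality of labels, its price is at most $p(\{X_{i,c}:c\in P\})+1$. The position sets of the pieces partition $\{0,\dots,s_i\}$. Claim 4(a) and (b) therefore give $w(x)\le\pi_i+s$, that is,
$$g(x)\le h_i+(\pi_i-w(X_i))+s.$$

Applied to $X_i$, the same two properties give $\pi_i\ge w(X_i)$. Set $\eta_i=\min\{G,\lceil\pi_i-w(X_i)\rceil+s\}$. Claim 4(c) gives $\sum_i\eta_i=O(sm)$. In this configuration no member of $A_i$ has score above $h_i+\eta_i$, so $N_i=2^{\eta_i+1}Z_i$. By concavity,
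$$\sum_i\log(N_i+2)\le\sum_i(\eta_i+1)+\sum_i\log(Z_i+2)=O(m(s+\lambda)).$$

*Proof of Claim 6.* In a compatible tuple, the entry at position $c$ also has position $c$ in its own cluster. Hence the partial injections $X_{k,c}\mapsto X_{k,c'}$, with $k$ ranging over the clusters that have both positions, explain every compatible tuple that is not split. The terminal does not know this system, but the system it chooses leaves no more tuples unexplained.

The tuples $X_i$ are never removed, which preserves (I1). Suppose that Step 7 merges the blocks of $c$ and $c'$. Since $f_{cc'}$ is injective, two remaining tuples agree at $c$ if and only if they agree at $c'$. So (I2) holds for the merged block. After Step 8, all tuples agree at one position of the revealed block, and hence on all of it. This preserves (I2) and restores (I3). □

## 6. Online Assignments over Several Phases

Suppose now that valuations are revealed phase by phase and that the station may send $B$ bits in each phase. Terminals may remember the past. The competitive ratio compares the total welfare with the sum of the optimal welfares of all phases.

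**Corollary 1.** *Let $B=\omega(m\log\log m)$ and $B=o(m\log m/\log\log m)$. As $m\to\infty$, the optimal competitive ratio, in the worst case over $n\le m$, tends to $1$ for gross substitutes, to $1-1/e$ for XOS, to $1/2$ for subadditive, and to $0$ for monotone valuations. This holds with or without randomization.*

*Proof.* Running Algorithm 1 in every phase gives the guarantees. For the converse we follow the adversary of Berger et al. (2015): all valuations are zero until the last phase. In that phase we draw the instance from Theorem 3. Earlier messages are independent of this instance, so the theorem applies. □

On these hard sequences the benchmark is also attainable under the same budget by a station that knows the future. Given enough initial phases, it can use them to send the final assignment.

## 7. Conclusions

For XOS, subadditive, and general valuations, the integrality ratio of the configuration program is exactly the limit of what short control messages can guarantee. Across the range of budgets in Corollary 1, additional bits do not improve the limiting ratio. Beyond the threshold, we determined the order of the overhead for demands between $C\log\log m$ and $(\log m)^{1/4}$.

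Three questions remain open. For larger demands, a factor of $\log\log m$ separates our lower bound from the explicit assignment. For submodular valuations, we know only that ratios below $1-1/e$ are cheap and ratios above $1-e^{-2}$ are expensive. Finally, our schemes use large tables and exact optimization, and it would be useful to know which of the guarantees can be achieved efficiently.
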